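# A converse to the spectral radius condition for the general fixed-point method

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a linear complementarity problem with a $P$-matrix $A$ of order $n$, the general fixed-point iteration $x^{(k+1)}=(I-\Omega A)x^{(k)}_+-\Omega q$ is known to converge when $\rho(|I-\Omega A|)<1$. We prove a converse. If, for one positive diagonal matrix $\Omega$, the iteration converges for every $q$, uniformly near the solution, then $\rho(|I-\Omega A|)=O(\sqrt s\log^3 n)$, where $s$ is the largest number of nonzero entries in a row of $A$. The order $\sqrt s$ is attained. The logarithm can be dropped if errors grow by at most a fixed factor in an absolute norm. The main step is a matrix inequality: the complex structured singular value of a real matrix is at most $O(\log^3 n)$ times the largest spectral radius of a principal submatrix. For the Gauss–Seidel form of the method, the known condition can be exponentially conservative.

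## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(A,q)$ asks for a vector $x$ with

$$x\ge0,\qquad Ax+q\ge0,\qquad x^{\mathrm T}(Ax+q)=0. \tag{1.1}$$

We assume throughout that $A$ is a $P$-matrix, that is, all its principal minors are positive. Then (1.1) has exactly one solution.

Projected iterations for (1.1) were developed by Cryer [2], Mangasarian [3] and Ahn [4], among others; see [5] for a recent survey. Fang [1] takes a positive diagonal matrix $\Omega$ and shows that $x=(I-\Omega A)x_+-\Omega q$ has a unique solution $x^*$, whose positive part $x^*_+$ solves (1.1). His general fixed-point (GFP) method is

$$x^{(k+1)}=Tx^{(k)}_+-\Omega q,\qquad T=I-\Omega A. \tag{1.2}$$

By [1, Theorem 3.2], which is a condition of Ahn's type, (1.2) converges for all $q$ and $x^{(0)}$ if

$$\rho(|T|)<1. \tag{1.3}$$

The proof also shows that the convergence is uniform on bounded sets, with convergence factor at most $\rho(|T|)$. Condition (1.3) discards the signs of $T$. We ask how much a convergence theorem could gain by using them.

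Two lines of earlier work are closest to this question. First, linearization shows that local stability for all $q$ requires stable principal submatrices; see Nozari and Cortés [6] for the continuous-time version. This controls

$$r(T)=\max_S\rho(T_S),$$

where $T_S$ runs over the principal submatrices of $T$. Second, $\rho(|T|)$ has been compared with Doyle's structured singular value [7],

$$\mu(T)=\max\{\rho(ZT): Z=\operatorname{diag}(z),\ z\in\mathbb C^n,\ |z_j|\le1\},$$

also called the sign-complex spectral radius. Rump [8] proved $\rho(|T|)\le(3+2\sqrt2)\,n\,\mu(T)$, and Zhang [9] recently improved this to $\rho(|T|)\le n\,\mu(T)$. These facts do not combine into a converse of (1.3). The projection supplies only the multipliers $z_j\in\{0,1\}$, and the evident inequality $r(T)\le\mu(T)$ points the wrong way.

Our main step reverses this inequality for real matrices, up to a factor $O(\log^3n)$. We know of no earlier polylogarithmic comparison of these two quantities. We deduce that if (1.2) converges for every $q$, uniformly near $x^*$, then

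$$\rho(T\circ T)^{1/2}=O(\log^3n)\quad\text{and}\quad\rho(|T|)=O(\sqrt s\log^3n),$$

where $T\circ T=(t_{ij}^2)$ and each row of $A$ has at most $s$ nonzero entries. The hypothesis concerns a single $\Omega$, and it involves no symmetry and no perturbation of the iteration. In particular, the largest value of $\rho(|T|)$ compatible with such convergence is $n^{1/2+o(1)}$.

Section 2 fixes the notation and gives three lemmas. Section 3 proves the matrix inequality and the necessary conditions. Section 4 contains the examples, and Section 5 concludes.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. For $J\subseteq[n]$, the indicator vector of $J$ is $\mathbf 1_J$, and $y^J=\prod_{j\in J}y_j$. For a polynomial $\phi$ on $\mathbb C^n$, we put $\|\phi\|=\max\{|\phi(y)|:|y_j|\le1\}$. A vector norm is *absolute* if $x$ and $|x|$ always have the same norm. The largest number of nonzero entries in a row of $A$ is denoted by $s$. Since $a_{ii}>0$, each row of $I-\Omega A$ also has at most $s$ nonzero entries.

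We call (1.2) *locally uniformly convergent* if, for every $q$, there is a neighbourhood of $x^*$ such that $x^{(k)}\to x^*$ uniformly for $x^{(0)}$ in that neighbourhood.

**Lemma 2.1** [10, 11] Let $P$ be a real polynomial of degree at most $d$ with $|P|\le1$ on $[-1,1]$.

(i) (Markov) $|P'|\le d^2$ on $[-1,1]$.

(ii) (Bernstein) $|P(w)|\le\big(|w|+\sqrt{|w^2-1|}\big)^d$ for all $w\in\mathbb C$.

Let $F$ be holomorphic on the open unit polydisc, with $|F|\le 1$.

(iii) (Schwarz–Pick) $\sum_j(1-|z_j|^2)|\partial_jF(z)|\le1-|F(z)|^2$.

**Lemma 2.2** Let $A$ be a $P$-matrix and $T=I-\Omega A$.

(i) If (1.2) is locally uniformly convergent, then $r(T)<1$. Moreover, $\limsup_k\|x^{(k)}-x^*\|^{1/k}=r(T)$ for some $q$ and $x^{(0)}$.

(ii) Let $\Omega=\omega\Omega_0$, with $\Omega_0$ a fixed positive diagonal matrix. For all $\omega>0$ outside a countable set, convergence from $x^{(0)}=0$ for every $q$ implies $r(T)<1$.

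*Proof.* Fix a nonempty set $S\subseteq[n]$. Let $O_S$ be the open orthant of vectors that are positive on $S$ and negative elsewhere, and put $M=T\operatorname{diag}(\mathbf 1_S)$. Then $\rho(M)=\rho(T_S)$. Every $x^*\in O_S$ is the fixed point for the vector $q$ given by $-\Omega q=(I-M)x^*$, and

$$x^{(k+1)}-x^*=M(x^{(k)}-x^*)\quad\text{whenever }x^{(k)}\in O_S. \tag{2.1}$$

(i) By uniform convergence and continuity, all iterates stay in $O_S$ if $x^{(0)}$ is close enough to $x^*$. Hence $M^ke\to0$ for all small $e$, so $\rho(M)<1$. For the second claim, take $S$ with $\rho(T_S)=r(T)$. A small multiple of the real or the imaginary part of a dominant eigenvector of $M$ is a suitable initial error.

(ii) Let $\nu$ be an eigenvalue of $(\Omega_0A)_S$. It is nonzero because $A$ is a $P$-matrix. Choose a left eigenvector and extend it by zeros to $v\in\mathbb C^n$. Then $v^{\mathrm T}M=(1-\omega\nu)v^{\mathrm T}$. As $x^*$ ranges over $O_S$, the vector $b=-\Omega q$ ranges over an open set, and $\omega\nu\,v^{\mathrm T}x^*=v^{\mathrm T}b$.

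Suppose that $|1-\omega\nu|\ge1$ and $x^{(k)}\to x^*$. By (2.1), $v^{\mathrm T}(x^{(k)}-x^*)=0$ for large $k$. Since $x^{(0)}=0$, we have $x^{(k)}=W(\omega)b$, where the matrix polynomial $W$ depends only on $k$ and the sign patterns of the earlier iterates. Thus

$$\big(\omega\nu\,v^{\mathrm T}W(\omega)-v^{\mathrm T}\big)b=0.$$

The row vector in parentheses is a polynomial in $\omega$ that is nonzero at $\omega=0$. Exclude its finitely many zeros for each of the countably many triples $(S,\nu,W)$. For any remaining $\omega$, convergence for all $q$ would cover an open set by countably many proper subspaces, which is impossible. Hence all eigenvalues $1-\omega\nu$ of $T_S$ have modulus less than one. $\square$

**Lemma 2.3** Let $\phi$ be a homogeneous polynomial of degree $m\ge1$, and put $\delta_j\phi=(\partial_j\phi)|_{y_j=0}$. If all $|y_j|\le1$, then

$$\sum_j|\delta_j\phi(y)|\le11m\|\phi\|.$$

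*Proof.* Put $a=1+1/m$ and $\varepsilon=a(a-1)/(2(a+1))$. For $|w_j|\le\varepsilon$, let $\zeta_j$ be independent random points on the circle $|\zeta|=a$, with densities

$$\frac{a^2-|y_j|^2}{|\zeta-y_j|^2}+2\operatorname{Re}\frac{w_j}{\zeta}$$

relative to normalized arc length. These are probability densities, because the Poisson kernel is at least $(a-1)/(a+1)$. We have $\mathbb E\zeta_j=y_j+w_j$ and $\mathbb E\zeta_j^d=y_j^d$ for $d\ge2$.

Therefore $\mathbb E\phi(\zeta)$ is a polynomial in $w$, bounded by $a^m\|\phi\|$, whose linear part is $\sum_jw_j\delta_j\phi(y)$. Cauchy's estimate on complex lines through $w=0$ gives

$$\sum_j|\delta_j\phi(y)|\le a^m\|\phi\|/\varepsilon\le4em\|\phi\|\le11m\|\phi\|.\qquad\square$$

## 3. Necessary conditions for convergence

We first compare $\mu(T)$ with $r(T)$ for an arbitrary real matrix $T$, and then return to the GFP method.

With $Z=\operatorname{diag}(z)$, put

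$$p(z)=\det(I-ZT),\qquad p_S(z)=\det(I-Z_ST_S),\qquad f_S(\lambda)=p(\lambda\mathbf 1_S)=\det(I-\lambda T_S).$$

Empty determinants equal $1$. The polynomial $p$ is affine in each variable.

For $i\notin J$, let $c_{i,J}$ be the sum of the products $t_{ij_1}t_{j_1j_2}\cdots t_{j_di}$ over all orderings $j_1,\dots,j_d$ of $J$, with $c_{i,\emptyset}=t_{ii}$. Expanding the determinant according to the cycle through $i$ gives

$$p_{S\cup\{i\}}(z)=p_S(z)-z_i\sum_{J\subseteq S}c_{i,J}\,z^Jp_{S\setminus J}(z)\qquad(i\notin S). \tag{3.1}$$

For $i\notin S$ and $m\ge1$, define

$$h_{i,m}(S)=\frac1m\big(\operatorname{tr}T_{S\cup\{i\}}^m-\operatorname{tr}T_S^m\big).$$

The difference of traces is a sum over the closed walks of length $m$ that visit $i$. Grouping them by their vertex set $J\cup\{i\}$, we get

$$h_{i,m}(S)=\sum_{J\subseteq S,\ |J|\le m-1}b_{i,m,J},\qquad b_{i,m,J}=c_{i,J}\ \text{ if }|J|=m-1, \tag{3.2}$$

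with coefficients $b_{i,m,J}$ that do not depend on $S$. If $r(T)\le1$, then for $|\lambda|<1$ the series $h_i(\lambda,S)=\sum_{m\ge1}h_{i,m}(S)\lambda^m$ converges, and

$$e^{-h_i(\lambda,S)}=f_{S\cup\{i\}}(\lambda)/f_S(\lambda). \tag{3.3}$$

The bound $r(T)\le1$ immediately gives $|h_{i,m}(S)|\le2n$, which is too weak for small $m$. The next lemma improves it. Applying Markov's inequality to an average over random subsets is an idea from the polynomial method of Nisan and Szegedy [12]. Here the subsets are weighted by their determinants.

**Lemma 3.1** Let $T$ be real with $r(T)\le1$, and let $\ell\ge1$ be an integer. If $|h_{i,m}(S)|\le2^\ell$ for all $i,m,S$, then

$$|h_{i,m}(S)|\le6\,(100\,\ell^3)^m\quad\text{for all }i,m,S.$$

*Proof.* Put $\sigma=1+\ln\ell$ and $\tau=1/(50\ell^2\sigma)$. Note that $1\le\sigma\le\ell$.

*Step 1: a probability distribution.* Since $T$ is real and $r(T)\le1$, every $f_V$ is positive on $(-1,1)$. Fix $i\notin S$ and $\xi\in(0,1)$, and put

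$$R=\sum_{J\subseteq S}c_{i,J}\,\xi^{|J|}\frac{f_{S\setminus J}(\xi)}{f_S(\xi)}.$$

By (3.1) and (3.3), $e^{-h_i(\xi,S)}=1-\xi R$. For $\lambda\in[\xi,1)$ and $V\subseteq S$, define

$$\pi_\lambda(V)=\Big(\frac\xi\lambda\Big)^{|V|}\Big(1-\frac\xi\lambda\Big)^{|S\setminus V|}\frac{f_V(\lambda)}{f_S(\xi)}\ge0.$$

If each index of $S$ is put into $V$ independently with probability $\xi/\lambda$, then $\lambda\mathbf 1_V$ has mean $\xi\mathbf 1_S$. Since $p$ is affine in each variable, its mean over independent coordinates is its value at the mean. Hence $\pi_\lambda$ is a probability distribution. Write $\mathbb E_\lambda$ for its expectation. The same argument gives

$$\mathbb E_\lambda e^{-h_i(\lambda,V)}=\frac{p(\xi\mathbf 1_S+\lambda\mathbf 1_{\{i\}})}{f_S(\xi)}=1-\lambda R \tag{3.4}$$

and, for $J\subseteq S$,

$$\lambda^{|J|}\,\pi_\lambda\{V\supseteq J\}=\xi^{|J|}\,\frac{p(\lambda\mathbf 1_J+\xi\mathbf 1_{S\setminus J})}{f_S(\xi)}. \tag{3.5}$$

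The left side of (3.4) is positive. Letting $\lambda\to1$ gives $R\le1$, so $e^{-h_i(\xi,S)}\ge1-\xi$. As $\xi$ and $S$ were arbitrary, $h_i(\lambda,V)\le\ln2$ for all $V$ and $0<\lambda\le1/2$. In the other direction, Jensen's inequality and (3.4) give $\mathbb E_\lambda h_i(\lambda,V)\ge-\ln(1-\lambda R)$. Consequently,

$$|\mathbb E_\lambda h_i(\lambda,V)|\le\ln(2+|R|)\qquad(\xi\le\lambda\le1/2). \tag{3.6}$$

*Step 2: a bound on $R$.* Now let $\xi\le\tau$. The right side of (3.5) is a polynomial in $\lambda$ of degree at most $|J|$. By (3.2), the function $\lambda^{m-1}\mathbb E_\lambda h_{i,m}(V)$ therefore agrees on $[\xi,1)$ with a real polynomial $g_m$ of degree at most $m-1$. Only the sets with $|J|=m-1$ contribute to $g_m(0)$. Thus

$$\sum_{m\ge1}g_m(0)=R,\qquad |g_m(\lambda)|\le2^\ell\lambda^{m-1}\quad(\xi\le\lambda<1). \tag{3.7}$$

Apply Lemma 2.1(ii) on $[\xi,2\xi]$, where the point $0$ corresponds to $w=-3$. It gives

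$$|g_m(0)|\le2^\ell(12\xi)^{m-1}\le2^\ell\,4^{-(m-1)}.$$

Hence the polynomial $P(\lambda)=\sum_{m\le\ell}\lambda g_m(\lambda)$, which has degree at most $\ell$, satisfies

$$|P'(0)-R|\le1.$$

On $[\xi,1/2]$, the difference between $P(\lambda)$ and $\mathbb E_\lambda h_i(\lambda,V)$ is at most $2^\ell\sum_{m>\ell}2^{-m}=1$. By (3.6), $|P|\le1+\ln(2+|R|)$ there. We have $\sqrt{2\xi}\le1/(5\ell)$. By Lemma 2.1(ii), extending the bound to $[0,1/2]$ costs at most the factor

$$\Big(\frac{1+\sqrt{2\xi}}{1-\sqrt{2\xi}}\Big)^{\ell}\le\Big(1+\frac1{2\ell}\Big)^{\ell}<2.$$

Markov's inequality on $[0,1/2]$ now yields

$$|R|\le1+8\ell^2\big(1+\ln(2+|R|)\big). \tag{3.8}$$

At $|R|=50\ell^2\sigma$ we have $\ln(2+|R|)\le3\sigma+1$, so the right side of (3.8) is at most $41\ell^2\sigma$. Beyond this point its derivative with respect to $|R|$ is less than one. Therefore $|R|\le50\ell^2\sigma=1/\tau$.

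Together with $R\le1$, this gives $1/2\le1-\xi R\le2$. The matrix $-T$ satisfies the same hypotheses as $T$, so

$$|h_i(\xi,S)|\le\ln2\qquad(-\tau\le\xi\le\tau). \tag{3.9}$$

*Step 3: the coefficients.* Put $d=\lceil\ell/\sigma\rceil\le2\ell/\sigma$. Then $d/\tau\le100\ell^3$. Since $\tau\le e^{-\sigma}$, we also have $2^\ell\tau^d\le1$.

By (3.9), the polynomial $\sum_{m\le d}h_{i,m}(S)\lambda^m$ is bounded by $2$ on $[-\tau,\tau]$. Lemma 2.1(ii) and the inequality $|w|+\sqrt{1+|w|^2}\le e^{|w|}$ bound it by $2e$ on the circle $|\lambda|=\tau/d$. Cauchy's estimate gives $|h_{i,m}(S)|\le2e(d/\tau)^m$ for $m\le d$. For $m>d$, we have $|h_{i,m}(S)|\le2^\ell\le\tau^{-m}$. Both bounds imply the claim. $\square$

The next lemma passes from the multipliers $0$ and $1$ to complex multipliers. Its proof adapts the Kirkwood–Salsburg equations for polymer systems [13], with supremum norms in place of sums of absolute values.

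**Lemma 3.2** Let $\beta>0$. If $|h_{i,m}(S)|\le6\beta^m$ for all $i,m,S$, then $\mu(T)\le220\beta$.

*Proof.* By scaling $T$, we may assume $\beta=1/10$. Put

$$K_{i,m}(y)=\sum_{i\notin J,\ |J|=m-1}c_{i,J}\,y^J,\qquad K_i=\sum_{m\ge1}K_{i,m}.$$

By (3.2), the polynomial $\sum_{|J|\le m-1}b_{i,m,J}u^J$ is bounded by $6\beta^m$ at the vertices of the unit cube. It is affine in each variable, so the bound holds on the whole cube. For $|y_j|\le1$, substitute $u_j=\frac12+\frac12\operatorname{Re}(y_je^{\mathrm i\theta})$. The Fourier coefficient of $e^{\mathrm i(m-1)\theta}$ is $4^{-(m-1)}K_{i,m}(y)$. Hence

$$\|K_{i,m}\|\le\kappa_m:=\tfrac32\big(\tfrac25\big)^m,\qquad\sum_{m\ge1}\kappa_m=1. \tag{3.10}$$

Suppose that $\mu(T)>22$. Then $p(z)=0$ for some $z$ with $\eta:=\max_j|z_j|<1/22$. Define a linear functional $\Lambda$ on polynomials in $y$ by

$$\Lambda(y^J)=z^Jp_{[n]\setminus J}(z),$$

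and let $\Lambda$ vanish on all monomials that are not squarefree. Then $\Lambda(1)=p(z)=0$. If $J$ is the support of $z$, then $\Lambda(y^J)=z^J\ne0$. Also, $\Lambda$ vanishes in degrees above $n$. Therefore

$$N=\sup\{|\Lambda(\phi)|:\phi\text{ homogeneous},\ \|\phi\|\le1\}$$

is finite and positive.

Every homogeneous $\phi$ of degree $d\ge1$ satisfies

$$d\,\Lambda(\phi)=\Lambda\Big(\sum_iz_i\,\delta_i\phi\Big)+\sum_{m\ge1}\Lambda\Big(\sum_iz_iy_iK_{i,m}\,\delta_i\phi\Big). \tag{3.11}$$

Indeed, for a monomial that is not squarefree, both sides vanish. For $\phi=y^V$ and $i\in V$, apply (3.1) with $S=[n]\setminus V$ and multiply by $z^V$. This gives

$$\Lambda(y^V)=z_i\Lambda(y^{V\setminus\{i\}})+z_i\Lambda(K_iy^V).$$

Summing over $i\in V$ proves (3.11).

Each argument of $\Lambda$ in (3.11) is homogeneous. By Lemma 2.3 and (3.10),

$$d\,|\Lambda(\phi)|\le11d\,\eta\Big(1+\sum_m\kappa_m\Big)N\|\phi\|=22\,d\,\eta N\|\phi\|.$$

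Since $\Lambda(1)=0$, it follows that $N\le22\eta N<N$, a contradiction. $\square$

From now on, put $\ell_n=\lceil\log_2(2n)\rceil$.

**Theorem 3.1** Every $T\in\mathbb R^{n\times n}$ satisfies

$$r(T)\le\mu(T)\le22000\,\ell_n^3\,r(T).$$

*Proof.* The first inequality follows by taking $z=\mathbf 1_S$. For the second, by homogeneity it suffices to show that $r(T)\le1$ implies $\mu(T)\le22000\,\ell_n^3$. In this case $|h_{i,m}(S)|\le2n\le2^{\ell_n}$. Apply Lemma 3.1, and then Lemma 3.2 with $\beta=100\ell_n^3$. $\square$

To return to the entries of $T$, we use the following auxiliary estimate. Its proof removes one variable at a time, as in cavity arguments for random matrices.

**Lemma 3.3** Every real $T$ satisfies $\rho(T\circ T)^{1/2}\le3\mu(T)$. If each row of $T$ has at most $s$ nonzero entries, then $\rho(|T|)\le\sqrt s\,\rho(T\circ T)^{1/2}$.

*Proof.* For the first claim, it suffices to show that $\mu(T)<1$ implies $\rho(T\circ T)\le9$. In this case $G=(I-ZT)^{-1}$ is holomorphic near the closed unit polydisc. By Cramer's rule, $G_{ii}=1/(1-z_iF_i)$, where $F_i$ is holomorphic and does not depend on $z_i$. Since $p$ has no zero in the polydisc, $|F_i|<1$.

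For $i\ne j$, put $\alpha_{ij}=G_{ij}/G_{jj}$. Differentiating the inverse gives $z_j\partial_jG_{ii}=G_{ij}G_{ji}$. Hence

$$\alpha_{ij}\alpha_{ji}=z_iz_j(\partial_jF_i)\,G_{ii}/G_{jj}.$$

On the torus $|z_1|=\dots=|z_n|=1/2$, Lemma 2.1(iii) yields

$$\sum_{j\ne i}|\alpha_{ij}\alpha_{ji}|\le\frac14\cdot\frac43\,(1-|F_i|^2)\cdot\frac{3/2}{1-|F_i|/2}\le\frac59. \tag{3.12}$$

The last step uses $9a^2-5a+1\ge0$ for real $a$.

Let $\mathbb E$ be the mean over this torus. Put $u=Gz$, so that $u_i=z_i(1+(Tu)_i)$, and let $u^{[j]}$ be $u$ evaluated at $z_j=0$. The vector $(I-ZT)(u-u^{[j]})$ is supported on $\{j\}$, and $u^{[j]}_j=0$. Therefore $u_i-u_i^{[j]}=\alpha_{ij}u_j$ for $i\ne j$.

Integrating first over $z_j$ shows that $\mathbb E\,u_i^{[j]}\bar u_j=0$. Integrating first over $z_i$ shows that $\mathbb E\,(u_i-u_i^{[j]})\overline{u_j^{[i]}}=0$. Thus

$$\mathbb E\,u_i\bar u_j=\mathbb E\,(u_i-u_i^{[j]})\overline{(u_j-u_j^{[i]})}=\mathbb E\,\alpha_{ij}u_j\overline{\alpha_{ji}u_i}.$$

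Put $v_i=\mathbb E|u_i|^2$. For real numbers $a_i$, the arithmetic–geometric mean inequality and (3.12) bound the off-diagonal terms of $\mathbb E|\sum_ia_iu_i|^2$ by $\frac59\sum_ia_i^2v_i$. Hence

$$\mathbb E\Big|\sum_ia_iu_i\Big|^2\ge\frac49\sum_ia_i^2v_i.$$

Since $\mathbb Eu=0$, we obtain

$$v_i=\frac14\big(1+\mathbb E|(Tu)_i|^2\big)\ge\frac14+\frac19\sum_jt_{ij}^2v_j.$$

So $v>0$ and $(T\circ T)v\le9v$, which proves the first claim.

For the second, let $c>\rho(T\circ T)$ and choose $v>0$ with $(T\circ T)v\le cv$. By Cauchy–Schwarz, $\sum_j|t_{ij}|\sqrt{v_j}\le\sqrt{sc}\,\sqrt{v_i}$. Hence $\rho(|T|)\le\sqrt{sc}$. $\square$

We can now state the converse of (1.3). Put $C=66000$.

**Theorem 3.2** Let $A$ be a $P$-matrix, $\Omega$ a positive diagonal matrix and $T=I-\Omega A$. If (1.2) is locally uniformly convergent, then

$$\rho(T\circ T)^{1/2}<C\ell_n^3\quad\text{and}\quad\rho(|T|)<C\sqrt s\,\ell_n^3.$$

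Moreover, there are $q$ and $x^{(0)}$ for which

$$\limsup_{k\to\infty}\|x^{(k)}-x^*\|^{1/k}\ge\frac{\rho(|T|)}{C\sqrt s\,\ell_n^3}.$$

*Proof.* Theorem 3.1 and Lemma 3.3 give

$$\rho(|T|)\le\sqrt s\,\rho(T\circ T)^{1/2}\le C\sqrt s\,\ell_n^3\,r(T). \tag{3.13}$$

All the claims now follow from Lemma 2.2(i). $\square$

For all but countably many values of a scalar parameter, uniformity is unnecessary and one initial vector suffices.

**Corollary 3.1** Let $A$ be a $P$-matrix and $\Omega=\omega\Omega_0$, where $\Omega_0$ is a fixed positive diagonal matrix. For all $\omega>0$ outside a countable set, the inequality $\rho(|I-\Omega A|)\ge C\sqrt s\,\ell_n^3$ implies that (1.2), started at $x^{(0)}=0$, fails to converge for some $q$.

*Proof.* By (3.13), $r(T)\ge1$. Apply Lemma 2.2(ii). $\square$

The dimension entered only through the bound $|h_{i,m}(S)|\le2n$. A bound on the transient growth of the error can replace it.

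**Theorem 3.3** Let $A$ be a $P$-matrix, $\|\cdot\|$ an absolute norm and $\Gamma\ge1$. Suppose that, for every $q$ and every $x^{(0)}$ in some neighbourhood of $x^*$, the iterates (1.2) satisfy

$$\|x^{(k)}-x^*\|\le\Gamma\|x^{(0)}-x^*\|\qquad(k\ge0).$$

Put $\ell=\lceil\log_2(2\ln(2\Gamma))\rceil$. Then

$$\rho(T\circ T)^{1/2}\le2C\ell^3\quad\text{and}\quad\rho(|T|)\le2C\sqrt s\,\ell^3.$$

*Proof.* For fixed $k$ and small initial errors, (2.1) holds during the first $k$ steps. Hence $\|M^k\|\le\Gamma$ for every $S$ and $k$. It follows that $r(T)\le1$. Since absolute norms are monotone, all diagonal entries of $T_S^k$ have modulus at most $\Gamma$.

By (3.3) and Cramer's rule, $e^{h_i(\lambda,S)}$ is the $(i,i)$ entry of $(I-\lambda T_{S\cup\{i\}})^{-1}$. Thus $\ln(2\Gamma)-\operatorname{Re}h_i(\lambda,S)$ is nonnegative on $|\lambda|=1/2$. Its Fourier coefficients are bounded by its mean $\ln(2\Gamma)$, so

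$$2^{-m}|h_{i,m}(S)|\le2\ln(2\Gamma)\le2^\ell.$$

Lemmas 3.1 and 3.2, applied to $T/2$, give $\mu(T)\le44000\,\ell^3$. Lemma 3.3 completes the proof. $\square$

## 4. Examples

The first example shows that the powers of $s$ in Section 3 cannot be lowered. The second shows that the Gauss–Seidel form has no comparable converse.

**Example 4.1** Let $m$ be a power of two, $H$ a Hadamard matrix of order $m$, and $0<\theta<1$. Put

$$T=\frac{\theta}{\sqrt m}\begin{pmatrix}0&H\\H^{\mathrm T}&0\end{pmatrix},\qquad A=I-T,\qquad\Omega=I.$$

For $n>2m$, pad $T$ with zero rows and columns. Then $A$ is symmetric positive definite, $s=m+1$ and $\|T\|_2=\theta$. For all $q$ and $x^{(0)}$,

$$\|x^{(k)}-x^*\|_2\le\theta^k\|x^{(0)}-x^*\|_2,\qquad\text{whereas}\qquad\rho(|T|)=\theta\sqrt{s-1}.$$

This has four consequences.

1. For fixed $\Gamma$, Theorem 3.3 has the exact order in $s$.
2. For $n\ge2$, let $c_n$ be the supremum of $\rho(|I-\Omega A|)$ over all $P$-matrices $A$ of order $n$ and all $\Omega$ for which (1.2) is locally uniformly convergent. Taking $n/4<m\le n/2$ and $\theta\to1$, and using Theorem 3.2, gives
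$$\tfrac12\sqrt n\le c_n\le C\sqrt n\,\ell_n^3.$$
3. If $\theta<1/\sqrt m$, then $A$ is strictly diagonally dominant and hence an $H_+$-matrix. The choice $\Omega=I$ is the parameter $\omega=1$ of [1, Theorem 3.3]. Even in that setting, $\rho(|T|)$ overestimates the convergence factor by $\sqrt{s-1}$.
4. For $0<a<2$, the matrix $(|t_{ij}|^a)$ has spectral radius $\theta^am^{1-a/2}$. So no entrywise power below the square admits a polylogarithmic bound.

**Example 4.2** Write $A=D-L-U$, with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. The Gauss–Seidel form in [1] is

$$x^{(k+1)}=(I-\Omega(D-U))x^{(k)}_++\Omega Lx_+^{(k+1)}-\Omega q.$$

By [1, Theorem 3.5], it converges if

$$\rho_2:=\rho\big((I-|\Omega L|)^{-1}|I-\Omega(D-U)|\big)<1.$$

Take $a_{ii}=1$, $a_{ij}=1/2$ for $i\ne j$, and $\Omega=I$. The matrix $A$ is symmetric positive definite, and $x_+^{(k)}$ is the projected Gauss–Seidel sequence. The iteration therefore converges for all $q$ and $x^{(0)}$ [2]. The quadratic objective decreases along $x_+^{(k)}$, so Dini's theorem makes the convergence uniform on bounded sets.

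For $n\ge5$, the positive root $\gamma$ of $\sum_{j=1}^{n-1}\gamma^{-j}=2$ satisfies $\gamma\ge4/3$. With $w_j=\gamma^j$, we have

$$\big(|L|w+\gamma^{-n}|U|w\big)_i=\frac{w_i}2\sum_{j=1}^{n-1}\gamma^{-j}=w_i.$$

Thus $(I-|L|)^{-1}|U|w=\gamma^nw$, and $\rho_2\ge(4/3)^n$.

## 5. Conclusions

For $P$-matrices, the largest value of $\rho(|I-\Omega A|)$ compatible with locally uniform convergence of (1.2) for every $q$ is $n^{1/2+o(1)}$. When the error growth is bounded by a fixed factor in an absolute norm, the exact order is $\sqrt s$, independently of the dimension. In contrast, the corresponding quantity for a convergent Gauss–Seidel form can be exponentially large.

The constants have not been optimized, so the bounds describe orders of growth and are not practical tests. We do not know whether the logarithmic factor in Theorems 3.1 and 3.2 is necessary. The proof of Theorem 3.1 uses positivity of real determinants and does not cover complex matrices.
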